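\documentclass[11pt]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsfonts,amsthm,a4wide}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Pole assignment in Banach algebras]{Pole assignment in Banach
algebras of spatially decaying matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

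\begin{abstract}
Let $X$ be an infinite connected graph of bounded degree which has
property~A or is nonamenable; this includes the Cayley graphs of all
infinite finitely generated groups. Let $R$ be a Banach algebra of
spatially decaying matrices on $X$, obtained by completing the matrices
of finite range that have finitely many distinct entries. The entries
may come from any real or complex unital Banach algebra. It is shown
that a pair $(A,B)$ is reachable over $R$ if and only if its poles can
be assigned arbitrarily by a static state feedback over $R$. No
commutativity, involution or growth condition on the weight is assumed.
For spatially invariant systems on $\mZ^\nu$ the gain can be chosen
periodic, but in general not invariant. It is also shown that over any
unital Banach algebra, sufficiently many copies of a reachable pair are
jointly pole assignable.
\end{abstract}

\maketitle

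\section{Introduction}

Consider the linear control system
$$
x'(t)=Ax(t)+Bu(t),
$$
with $x(t)\in\mC^n$ and $u(t)\in\mC^m$. A static state feedback
$u(t)=Fx(t)$ replaces $A$ by $A+BF$. What can be achieved in this way is
described by the theorem of Wonham \cite{Won}.

\begin{theorem}
\label{wonham}
For $A\in\mC^{n\times n}$ and $B\in\mC^{n\times m}$, the following are
equivalent:
\begin{enumerate}
\item The matrix $[\,B\;\; AB\;\cdots\; A^{n-1}B\,]$ has a right inverse.
\item Any $n$ complex numbers are the eigenvalues of $A+BF$ for some
$F\in\mC^{m\times n}$.
\end{enumerate}
\end{theorem}

In a spatially distributed system \cite{BamPagDah}, $A$ and $B$ are
infinite matrices whose entries decay away from the diagonal, and a gain
is of practical use only if it decays too. A rate of decay is expressed
by membership in a Banach algebra $R$. One therefore wants to know
whether a system with data from $R$ can be stabilized, or have its poles
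placed, by a gain from $R$.

The usual approach to stabilization, going back to Byrnes \cite{Byr}, is
to solve a Riccati equation in $R$. Curtain and Sasane \cite{CurSas}
showed that this can be impossible, and that it is possible for
commutative semisimple $R$ under a symmetry hypothesis. Sasane
\cite{Sas} proved the corresponding result for the $H^\infty$ Riccati
equation. Related results are in \cite{GreKam} for commutative algebras,
in \cite{Bun} for $C^*$-algebras, and in \cite{Cur,MotSun} for
inverse-closed algebras of Hilbert space operators. These methods rest
on positivity in a Hilbert space, and they fail already for exponential
weights. For instance, if $A=z+z^{-1}$ and $B=1$ on the unit circle, then
the linear quadratic gain with unit costs is $-A-\sqrt{A^2+1}$. It has
branch points of modulus $(1+\sqrt5)/2$, so it is not in the Wiener
algebra with the weight $2^{|t|}$.

Less is known about pole placement. Theorem~\ref{wonham} extends to
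Hilbert space operators \cite{Eck,GurRodSpi}, with no information on the
decay of the gain. Over commutative rings it is false in general
\cite{BSSV,Tan}, and positive results need extra hypotheses, such as a
principal ideal domain \cite{Mor} or constant Hermite indices
\cite{SchWir}. The standard remedy is to give the controller states of
its own \cite{EmrKha,HauSon}. Localized controllers for networks are
also built with such a memory \cite{WanMatDoy}.

In this article we show that Wonham's theorem holds, with static
feedback, in Banach algebras of spatially decaying matrices on a large
class of graphs. The setting differs from that of \cite{CurSas,Sas} in
three ways:
\begin{enumerate}
\item There is no involution. The weight may grow exponentially, and so
may the graph.
\item The subsystems may vary from site to site, may be coupled at all
distances, and may themselves be defined over any unital Banach algebra.
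\item We assume reachability instead of stabilizability, and we allow
the gain to vary in space even when the plant does not. Without this
freedom the result is false (Example~\ref{example}).
\end{enumerate}

\noindent The algebras in question are as follows.

\begin{notation}
\label{notation}
Let $\mK$ be $\mR$ or $\mC$, and let $\calA$ be a nonzero unital Banach
algebra over $\mK$. Let $X$ be the vertex set of a connected graph of
bounded degree, with path metric $\dist$. A matrix
$a=[a(x,y)]_{x,y\in X}$ has {\em range at most $r$} if $a(x,y)=0$
whenever $\dist(x,y)>r$. We write $\calF$ for the algebra of all
matrices over $\calA$ that have finite range and finitely many distinct
entries.

A {\em decay algebra} on $X$ with coefficients in $\calA$ is the
completion $R$ of $\calF$ in a submultiplicative norm for which there is
a constant $\kappa\geq1$ such that
\begin{itemize}
\item[(D1)] $\|a(x,y)\|\leq\kappa\|a\|$ for all $a\in\calF$ and
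$x,y\in X$,
\item[(D2)] $\|a\|\leq\kappa\max_x\|a(x,x)\|$ for all diagonal
$a\in\calF$.
\end{itemize}
By (D1), each element of $R$ has well-defined entries, and these form a
relatively compact subset of $\calA$. By (D2), each diagonal matrix with
a relatively compact set of entries defines an element of $R$. Such
diagonal matrices are called {\em admissible}.

Examples of suitable norms are the operator norm on $\ell^p(X;\calA)$,
$1\leq p\leq\infty$, and the weighted row sum norm
$\sup_x\sum_y e^{\alpha\dist(x,y)}\|a(x,y)\|$, $\alpha\geq0$. If $X$ is a
Cayley graph of a group $\Gamma$ and $w\geq1$ is any submultiplicative
weight on $\Gamma$, then another example is the weighted Wiener norm
\begin{equation}
\label{eq_wiener}
\|a\|=\sum_{g\in\Gamma}w(g)\sup_{x\in\Gamma}\|a(x,xg)\|.
\end{equation}

A pair $A\in R^{n\times n}$, $B\in R^{n\times m}$ is {\em reachable in
$d$ steps} if $[\,B\;\;AB\;\cdots\;A^{d-1}B\,]$ has a right inverse over
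$R$, and {\em reachable} if this holds for some $d\geq1$. The same terms
are used over any unital algebra.
\end{notation}

The main result reads as follows.

\begin{theorem}
\label{main_theorem}
Let $X$ be an infinite connected graph of bounded degree which has
property~A or is nonamenable. Let $R$ be a decay algebra on $X$ with
coefficients in $\calA$, and let $A\in R^{n\times n}$,
$B\in R^{n\times m}$. Then the following are equivalent:
\begin{enumerate}
\item $(A,B)$ is reachable over $R$.
\item $(A,B)$ is pole assignable over $R$.
\item For every $\omega>0$ there exist $F\in\calF^{m\times n}$ and $C>0$
such that $\|e^{t(A+BF)}\|\leq Ce^{-\omega t}$ in $R^{n\times n}$ for
all $t\geq0$.
\end{enumerate}
If these hold, then $A+BF$ is nilpotent for some $F\in R^{m\times n}$.
If moreover $\mK=\mC$, then every nonempty compact subset of $\mC$ is
the spectrum of $A+BF$ in $R^{n\times n}$ for some $F\in R^{m\times n}$.
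\end{theorem}

\noindent Condition (2) says that the closed loop dynamics can be
prescribed separately at each site, in the following sense.

\begin{definition}
\label{def_assignable}
View $R^{n\times n}$ as an algebra of $X\times X$ matrices over
$\calA^{n\times n}$. The pair $(A,B)$ is {\em pole assignable} if there
is a finite ordered partition of $X$ with the following property. For
every admissible diagonal $\Lambda\in R^{n\times n}$ there exist
$F\in R^{m\times n}$ and an invertible $T\in R^{n\times n}$ such that
$$
T^{-1}(A+BF)T-\Lambda
$$
is strictly block upper triangular with respect to the partition.
\end{definition}

The graph $X$ is {\em nonamenable} if there is a $c>0$ such that every
finite $\Omega\subset X$ has at least $c|\Omega|$ neighbours outside
$\Omega$. Property~A will be used only through the following
characterization, which the reader may take as its definition; see Elek
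\cite{Ele} and Brodzki et al.\ \cite{BNSWW}.

\begin{proposition}
\label{prop_A}
A graph $X$ of bounded degree has property~A if and only if for every
$\eta>0$ there is a $D$ such that every finite $\Omega\subset X$ has a
subset $\Omega_0$ with $|\Omega_0|\leq\eta|\Omega|$ for which all
components of $\Omega\setminus\Omega_0$ have at most $D$ vertices.
\end{proposition}

Planar graphs of bounded degree, graphs of uniformly subexponential
growth, and Cayley graphs of amenable groups have property~A; see
\cite{Ele}. Cayley graphs of all other finitely generated groups are
nonamenable, by F\o lner's criterion. So Theorem~\ref{main_theorem}
applies to every infinite finitely generated group.

The same method gives a result for finite arrays, in which there is no
geometric hypothesis.

\begin{theorem}
\label{copies_theorem}
For every $d\geq1$ there is a $k(d)$ with the following property. Let
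$\calA$ be a real or complex unital Banach algebra, let
$A\in\calA^{n\times n}$, $B\in\calA^{n\times m}$ be reachable in $d$
steps, and let $k\geq k(d)$. Then for all
$\Lambda_1,\dots,\Lambda_k\in\calA^{n\times n}$ there is an
$F\in\calA^{km\times kn}$ such that
$$
\operatorname{diag}(A,\dots,A)+\operatorname{diag}(B,\dots,B)F
$$
is similar over $\calA$ to a block upper triangular matrix whose
diagonal blocks are $\Lambda_1,\dots,\Lambda_k$, in some order.
\end{theorem}

These are existence theorems. We do not estimate the size of the gain,
and, unlike \cite{Sas}, we do not meet a prescribed $H^\infty$ bound.
Nothing is asserted about amenable graphs without property~A.

The proofs are given in Section~\ref{Proof}. An identity valid for every
reachable pair allows us to turn a sparse set of the plant's own states
into free integrators. These take the place of the memory of a dynamic
controller, and provide direct actuation of any sufficiently thin set of
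sites. After a small perturbation of $A$, which feedback can realize up
to similarity, a thin set of sites drives all the others in cascade.
Section~\ref{Applications} treats spatially invariant systems and
exactly controllable networks.

\section{Proof of the main result}\label{Proof}

With row sum norms, $R^{n\times n}$ is a decay algebra with coefficients
in $\calA^{n\times n}$. The matrix $B$ enters our problem only through
the right ideal $J=BR^{m\times n}$ of this algebra. We may therefore take
$n=1$ and work with right ideals. Until Lemma~\ref{lemma_copies}, the
graph $X$ may be finite or infinite.

For $V\subset X$, let $P_V\in\calF$ be the diagonal matrix given by the
indicator function of $V$, and let $R_V=P_VRP_V$. This is a Banach
algebra with unit $P_V$. A {\em translation} of $V$ is an injective map
$v:V\to X$ with $\sup_x\dist(x,v(x))<\infty$. Its matrix $Q\in\calF$ has
the entry $1$ at $(v(x),x)$ for $x\in V$, and zeros elsewhere. Thus
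$Q^\top Q=P_V$ and $QQ^\top=P_{v(V)}$.

A {\em system on $V$} is a pair $(A,J)$, where $A\in R_V$ and
$J\subset P_VR$ is a right ideal of $R$. Its {\em closed loops} are the
elements $T^{-1}(A+G)T$, where $G\in JP_V$ and $T$ is invertible in
$R_V$. The system $(T^{-1}(A+G)T,\,T^{-1}J)$ is then called {\em
equivalent} to $(A,J)$. We say that $(A,J)$ is {\em $d$-reachable} if
$$
J+AJ+\dots+A^{d-1}J=P_VR.
$$
It is {\em assignable} if there is a finite ordered partition of $V$
such that each admissible diagonal $\Lambda\in R_V$ differs from some
closed loop by a strictly block upper triangular matrix. The system on
the empty set is assignable. Both properties are preserved under
equivalence and under enlargement of $J$.

If $(A,J)$ is a system on $U$, and $W$ is disjoint from $U$, then we put
$$
(A,J)\oplus W:=(A,\;J+P_WR).
$$
This is the system on $U\cup W$ that has a free integrator at each site
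of $W$. Equivalent systems on $U$ remain equivalent when $W$ is added.

The first lemma is a familiar reduction step for systems over rings;
compare Eising \cite{Eis}.

\begin{lemma}
\label{lemma_reduction}
Let $(A,J)$ be a system on $V$, let $W\subset V$ satisfy $P_W\in J$, and
put $U=V\setminus W$. If the system
$$
(P_UAP_U,\;P_UJ+P_UAP_WR)
$$
on $U$, called the {\em reduction through $W$}, is assignable, then so
is $(A,J)$.
\end{lemma}

\begin{proof}
Write $A=[A_{ij}]$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$
with respect to $(U,W)$. A closed loop of the reduction has the form
$T_1^{-1}MT_1$, where $M=A_{11}+G+A_{12}H$ with $G\in P_UJP_U$ and
$H\in P_WRP_U$. The first block row of
$$
\begin{bmatrix}I&0\\H&I\end{bmatrix}
\begin{bmatrix}M&A_{12}\\0&\Lambda_2\end{bmatrix}
\begin{bmatrix}I&0\\H&I\end{bmatrix}^{-1}
$$
is $[\,A_{11}+G\;\;A_{12}\,]$. Since $P_W\in J$, we have $P_WR\subset J$
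and $P_UJ\subset J$. So the displayed matrix differs from $A$ by an
element of $JP_V$. Hence
$$
\begin{bmatrix}T_1^{-1}MT_1&T_1^{-1}A_{12}\\0&\Lambda_2\end{bmatrix}
$$
is a closed loop of $(A,J)$. Now choose $T_1^{-1}MT_1-\Lambda_1$ strictly
block upper triangular, and append $W$ to the partition of $U$.
\end{proof}

\begin{lemma}
\label{lemma_open}
If $(A,J)$ is a $d$-reachable system on $V$, then every $A'\in R_V$
sufficiently close to $A$ is a closed loop of $(A,J)$.
\end{lemma}

\begin{proof}
Write $P_V=\sum_{i=0}^{d-1}A^ib_i$ with $b_i\in JP_V$. Put $E=A'-A$ and
$$
Z=\sum_{i=1}^{d-1}\;\sum_{p+q=i-1}A^pb_iE(A')^q,\qquad
G=\sum_{i=0}^{d-1}b_iE(A')^i\in JP_V.
$$
Telescoping gives
$AZ-ZA'=\sum_i\big(A^ib_iE-b_iE(A')^i\big)=E-G$. So $T=P_V+Z$ satisfies
$AT+G=TA'$. If $E$ is small, then $T$ is invertible in $R_V$, and
$A'=T^{-1}(A+GT^{-1})T$.
\end{proof}

Next we show that integrators can be traded for actuators. This is the
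mechanism behind pole assignment by dynamic feedback
\cite{EmrKha,HauSon}, applied here to only a part of the state.

\begin{lemma}
\label{lemma_trade}
Let $(A,J)$ be a $d$-reachable system on $U$, and let $S\subset U$. Let
$W$ be disjoint from $U$ and contain $d-1$ disjoint images of $S$ under
translations. If $(A,J+P_SR)$ is assignable, then so is $(A,J)\oplus W$.
\end{lemma}

\begin{proof}
Let $W'\subset W$ and $y\in JP_{W'}$. Then $y^2=0$ and $yA=0$. So
$T=P_{U\cup W}+y$ is invertible and $T^{-1}AT=A+Ay$. As $y\in J$, we also
have $T^{-1}(J+P_WR)=J+P_WR$. Reducing through $W'$, we find that
\begin{equation}
\label{eq_trade}
(A,J)\oplus W\ \text{ is assignable if }\
(A,J+AyR)\oplus(W\setminus W')\ \text{ is assignable}.
\end{equation}
This holds for every right ideal $J\subset P_UR$. If $W'$ is the image
of $S$ under a translation with matrix $Q$, then \eqref{eq_trade} also
holds for $y\in JP_S$, because $yQ^\top\in JP_{W'}$ and
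$AyQ^\top R=AyR$.

Write $P_S=\sum_{i=0}^{d-1}A^ib_i$ with $b_i\in JP_S$. Put $y_1=b_{d-1}$,
$J_1=J$, and
$$
y_{j+1}=Ay_j+b_{d-1-j},\qquad J_{j+1}=J_j+Ay_jR\qquad(1\leq j<d).
$$
Then $y_j\in J_jP_S$ for all $j$, and $y_d=P_S$. So $(A,J_d)$ is
assignable. Apply \eqref{eq_trade} with $y_1,\dots,y_{d-1}$ in turn,
using one image of $S$ each time. Then apply it with $y=0$ to remove the
rest of $W$.
\end{proof}

Together, the three lemmas give our criterion for assignability.

\begin{proposition}
\label{prop_cascade}
Let $(A,J)$ be a $d$-reachable system on $U$. Suppose that $U$ is the
disjoint union of sets $L_0,L_1,\dots,L_h$, and that $W$ is disjoint from
$U$, with the following properties:
\begin{enumerate}
\item $P_{L_i}AP_{L_j}=0$ whenever $i>j\geq1$,
\item for $1\leq i<h$, there is a translation of $L_{i+1}$ into $L_i$,
\item $W$ contains $d-1$ disjoint images of $S=L_0\cup L_1$ under
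translations.
\end{enumerate}
Then $(A,J)\oplus W$ is assignable.
\end{proposition}

\begin{proof}
Let $\Phi_i\in P_{L_i}RP_{L_{i+1}}$ be the matrices of the translations
in (2), and put
$$
A_\epsilon=A+\epsilon\sum_{i=1}^{h-1}\Phi_i^\top.
$$
For small $\epsilon>0$, Lemma~\ref{lemma_open} shows that $(A,J)$ is
equivalent to a system $(A_\epsilon,J')$, which is again $d$-reachable.
By Lemma~\ref{lemma_trade}, it suffices to prove that
$(A_\epsilon,P_SR)$ is assignable.

Let $U_i=L_i\cup\dots\cup L_h$. By (1),
$$
P_{U_{i+1}}A_\epsilon P_{L_i}\Phi_i=\epsilon\,\Phi_i^\top\Phi_i
=\epsilon P_{L_{i+1}}\qquad(1\leq i<h).
$$
So the reduction of $(A_\epsilon,P_SR)$ through $S$ is a system on $U_2$
whose ideal contains $P_{L_2}$. Its reduction through $L_2$ is a system
on $U_3$ whose ideal contains $P_{L_3}$, and so on. After $h$ reductions
we reach the empty set, and Lemma~\ref{lemma_reduction} applies.
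\end{proof}

We now have to find the integrators inside the plant. Given an element
$a$ and a right ideal $J$ of a ring, call $(x_1,\dots,x_d)$ a {\em
chain} if, with $x_0=x_{d+1}=0$,
$$
x_{j+1}-ax_j\in J\qquad(0\leq j\leq d).
$$
A chain is thus a discrete time trajectory from $0$ to $0$. Let
$\calU_d$ be the real unital algebra with generators
$a,b_0,\dots,b_{d-1}$ and the single relation $\sum_i a^ib_i=1$. Chains
in $\calU_d$ refer to $a$ and to $J=\sum_ib_i\,\calU_d$.

\begin{lemma}
\label{lemma_identity}
There exist an integer $K=K(d)\geq1$, chains
$(x^{(s)}_1,\dots,x^{(s)}_d)$ in $\calU_d$, and elements
$c^{(s)}_i\in\calU_d$ $(1\leq s\leq K$, $1\leq i\leq d)$ such that
\begin{equation}
\label{eq_identity}
\sum_{s=1}^Kc^{(s)}_ix^{(s)}_j=\delta_{ij}\qquad(1\leq i,j\leq d).
\end{equation}
\end{lemma}

\begin{proof}
Write $\calU=\calU_d$. For $u_0,\dots,u_d\in J$, define $x_0=0$ and
$x_{j+1}=ax_j+u_j$, and let $e=x_{d+1}=\sum_ja^{d-j}u_j$. Replacing
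$u_{d-i}$ by $u_{d-i}-b_ie$ for $0\leq i<d$ leaves $u_0$ unchanged and
produces a chain. Two facts follow. Every element of $J$ is the first
term of a chain. Also, for a two-sided ideal $\mathfrak m$, every chain
in $\calU/\mathfrak m$ (for the images of $a$ and $J$) lifts to a chain
in $\calU$. Indeed, if we lift its $u_j$ to $J$, then
$e\in\mathfrak m$, and so the correction vanishes modulo $\mathfrak m$.

A right multiple of a chain is a chain. Hence the left $\calU$-linear
combinations of chains form a sub-bimodule of $\calU^d$, and we must
show that it is all of $\calU^d$. Suppose it is not. As $\calU^d$ is
finitely generated, it then has a simple quotient bimodule in which all
chains vanish. The images $e_1,\dots,e_d$ of the standard basis vectors
commute with the elements of $\calU$, and some $e_l$ is nonzero. So the
quotient equals $\calU e_l$. It is therefore isomorphic, as a bimodule,
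to a simple ring $\overline{\calU}=\calU/\mathfrak m$. The $e_j$
correspond to elements $\gamma_j$ of the centre of $\overline{\calU}$,
which is a field. The $\gamma_j$ are not all zero, and since chains
lift,
\begin{equation}
\label{eq_relation}
\gamma_1x_1+\dots+\gamma_dx_d=0\quad\text{for every chain in }
\overline{\calU}.
\end{equation}

Call a finitely supported sequence $(x_t)_{t\in\mZ}$ in
$\overline{\calU}$ a trajectory if $x_{t+1}-ax_t$ lies in the image of
$J$ for all $t$. That image is nonzero, because $\sum_ia^ib_i=1$. So
there is a nonzero chain in $\overline{\calU}$. Choose a nonzero
trajectory $x$ supported in $[1,\ell]$ with $\ell$ minimal. Then
$\ell\leq d$ and $x_1\neq0$. The shifts of $x$ by $0,\dots,d-\ell$ are
chains. Applying \eqref{eq_relation} to a suitable one, we get
$$
\gamma'_1x_1+\dots+\gamma'_px_p=0
$$
with $p\leq\ell$, central coefficients $\gamma'_j$, and
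$\gamma'_p\neq0$. The sequence $y_t=\sum_{j=1}^p\gamma'_jx_{j+t-p}$ is a
trajectory. It satisfies $y_t=0$ for $t\leq0$, $y_1=\gamma'_px_1\neq0$
and $y_p=0$. Setting its terms with $t>p$ equal to zero gives a nonzero
trajectory supported in $[1,p-1]$. This contradicts the minimality of
$\ell$.
\end{proof}

Let $(A,J)$ be a $d$-reachable system on $X$, and fix $b_i\in J$ with
$\sum_iA^ib_i=I$. This defines a homomorphism $\calU_d\to R$ which sends
chains to chains. We use the symbols $x^{(s)}_j$ and $c^{(s)}_i$ also
for the images in $R$. Let $\calS\subset R$ be the finite set of all
$x^{(t)}_j$, all $c^{(s)}_i$, and all products $c^{(s)}_ix^{(t)}_j$. The
next result says that $K+d$ nearly identical and nearly uncoupled parts
of the plant yield exact integrators.

\begin{proposition}
\label{prop_integrators}
In this situation, let $v_1,\dots,v_{K+d}$ be translations of a nonempty
set $Y\subset X$ with disjoint images, whose matrices $Q_s$ satisfy
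\begin{equation}
\label{eq_copies}
\|Q_s^\top cQ_t-\delta_{st}Q_1^\top cQ_1\|\leq\epsilon_0:=\frac1{4dK^2}
\qquad(c\in\calS,\ 1\leq s,t\leq K+d).
\end{equation}
Put $W_j=v_{K+j}(Y)$ and $U=X\setminus(W_1\cup\dots\cup W_d)$. Then there
is a $d$-reachable system $(A',J')$ on $U$ such that $(A,J)$ is
assignable whenever $(A',J')\oplus W_d$ is.
\end{proposition}

\begin{proof}
For $1\leq i,j\leq d$, put
$$
\iota_j=Q_{K+j},\qquad z_j=\sum_{s=1}^Kx^{(s)}_jQ_s,\qquad
g_i=\sum_{s=1}^KQ_s^\top c^{(s)}_i.
$$
Then $(z_1,\dots,z_d)$ is a chain. By \eqref{eq_identity} and
\eqref{eq_copies},
$$
\|g_iz_j-\delta_{ij}P_Y\|\leq K^2\epsilon_0,\qquad
\|g_i\iota_j\|\leq K\epsilon_0,\qquad
\|\iota_i^\top z_j\|\leq K\epsilon_0.
$$
So the two $d\times d$ matrices
\begin{equation}
\label{eq_two}
[\,\delta_{ij}P_Y+g_i\iota_j\,]\quad\text{and}\quad
[\,\iota_i^\top z_j+g_iz_j\,]
\end{equation}
over $R_Y$ differ from the identity by entries of norm at most $1/(2d)$.
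Both are therefore invertible.

Let $V=W_1\cup\dots\cup W_d$. The map
$[f_{ij}]\mapsto\sum\iota_if_{ij}\iota_j^\top$ is an algebra isomorphism
of $(R_Y)^{d\times d}$ onto $R_V$. Put $z=\sum_jz_j\iota_j^\top$ and
$H=I+\sum_i\iota_ig_i$. With respect to $(V,U)$, the matrix $H$ is block
upper triangular, and $Hz+P_U$ is block lower triangular. Their
$U$-blocks equal $P_U$, and their $V$-blocks correspond to the two
matrices in \eqref{eq_two}. Hence both are invertible, and so is
$$
T=z+H^{-1}P_U.
$$
Note that $T\iota_j=z_j$.

With $z_{d+1}=\iota_{d+1}=0$, define
$$
G=\sum_{j=1}^d(z_{j+1}-Az_j)\iota_j^\top T^{-1}\in J,\qquad
\widetilde A=T^{-1}(A+G)T,\qquad\widetilde J=T^{-1}J.
$$
Then $\widetilde A\iota_j=\iota_{j+1}$ for $1\leq j\leq d$, and
$\iota_1=T^{-1}z_1\in\widetilde J$. Put $A'=P_U\widetilde AP_U$ and
$J'=P_U\widetilde J$. Since $P_U\widetilde A=A'P_U$, the system
$(A',J')$ is $d$-reachable.

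We have $P_{W_1}=\iota_1\iota_1^\top\in\widetilde J$, and
$\widetilde AP_{W_j}\iota_j\iota_{j+1}^\top=P_{W_{j+1}}$ for $j<d$. So
$(\widetilde A,\widetilde J)$ can be reduced through $W_1,\dots,W_{d-1}$
in turn. The result is a system on $U\cup W_d$ whose ideal contains
$J'+P_{W_d}R$. Its matrix is $A'+P_{W_d}\widetilde AP_U$, because
$\widetilde AP_{W_d}=0$. The second summand can be removed by feedback.
The assertion now follows from Lemma~\ref{lemma_reduction}.
\end{proof}

It remains to obtain the hypotheses of Propositions~\ref{prop_cascade}
and \ref{prop_integrators} from the geometry of $X$. Let
$N_\rho(\Omega)$ be the set of vertices at distance at most $\rho$ from
$\Omega$, and let $\beta(\rho)=\max_x|N_\rho(\{x\})|$. A set $Y$ is a
{\em net} if $N_\rho(Y)=X$ for some $\rho$.

\begin{lemma}
\label{lemma_copies}
Let $X$ be infinite, let $\calS\subset R$ be finite, and let $q\geq1$ be
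an integer and $\epsilon>0$. Then there are a net $Y$ and translations
$v_1,\dots,v_q$ of $Y$ with disjoint images, whose matrices satisfy
$$
\|Q_s^\top cQ_t-\delta_{st}Q_1^\top cQ_1\|\leq\epsilon
\qquad(c\in\calS,\ 1\leq s,t\leq q).
$$
\end{lemma}

\begin{proof}
The norms of the $Q_s$ may be very large, so we approximate twice. Let
$\eta=\epsilon/(3\kappa)$. For each $c\in\calS$ choose $c'\in\calF$ such
that all entries of $c-c'$ have norm at most $\eta/2$. Let the integer
$r_1$ exceed the ranges of all the $c'$. Colour each $x\in X$ by the
tuple $(c'(x,x))_{c\in\calS}$, and let $p$ be the number of colours.

Since $X$ is infinite, connected and locally finite, geodesics of every
length start at each $y\in X$. Among $pq$ points spaced $r_1$ apart on
such a geodesic, $q$ have the same colour. This gives points
$v_1(y),\dots,v_q(y)$ of one colour, at mutual distances at least $r_1$,
and within $pqr_1$ of $y$. Let $\widetilde Q_s\in\calF$ have the entry
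$1$ at $(v_s(y),y)$ for each $y\in X$, and zeros elsewhere. The $(y,y)$
entry of
$$
f=\widetilde Q_s^\top c\,\widetilde Q_t
-\delta_{st}\widetilde Q_1^\top c\,\widetilde Q_1\in R
$$
is $c(v_s(y),v_t(y))-\delta_{st}c(v_1(y),v_1(y))$, and it has norm at
most $\eta$.

For each of these finitely many $f$, choose $f'\in\calF$ with
$\|f-f'\|\leq\eta/\kappa$. Let $r_2$ exceed $2pqr_1$ and the ranges of
all the $f'$. Let $Y$ be a maximal set of vertices at mutual distances
at least $r_2$. Then $Y$ is a net, and the restrictions of the $v_s$ to
$Y$ are translations with disjoint images and with matrices
$Q_s=\widetilde Q_sP_Y$. The matrix $P_Yf'P_Y$ is diagonal, with entries
of norm at most $2\eta$. By (D2),
$$
\|P_YfP_Y\|\leq2\kappa\eta+\kappa^2\|f-f'\|\leq\epsilon.\qedhere
$$
\end{proof}

Call $S\subset X$ {\em $q$-thin} if there is a $\rho$ such that
$|N_\rho(\Omega)|\geq q|\Omega|$ for all finite $\Omega\subset S$.
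Subsets of $q$-thin sets are $q$-thin, and the union of two $2q$-thin
sets is $q$-thin. If $S$ is $q\beta(r)$-thin, then $N_r(S)$ is $q$-thin,
since a nearest point map $N_r(S)\to S$ is at most $\beta(r)$-to-one.
The last lemma is proved by a greedy packing argument, of the kind used
for finite graphs in \cite[\S2]{Ele}.

\begin{lemma}
\label{lemma_cut}
Let $X$ be infinite, and suppose that it has property~A or is
nonamenable. For all $q,r\geq1$ there is a $q$-thin set $S_0$ such that
$X\setminus S_0$ is a union of sets of uniformly bounded diameter at
mutual distances greater than $r$.
\end{lemma}

\begin{proof}
If $X$ is nonamenable, then $|N_j(\Omega)|\geq(1+c)^j|\Omega|$ for all
finite $\Omega$, and we take $S_0=X$. So suppose that $X$ has
property~A. Put $q_1=q\beta(r)$. It suffices to find a $q_1$-thin set
$S_1$ such that the components of $X\setminus S_1$ have bounded size,
for then $S_0=N_r(S_1)$ is as required.

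Let $\Delta$ be the maximal degree, $\epsilon=1/(2q_1)$ and
$\eta=\epsilon/(4\Delta)$. Take $D$ from Proposition~\ref{prop_A}. For
$E\subset Z\subset X$, let $\partial_ZE$ be the set of vertices of
$Z\setminus E$ that are adjacent to $E$. List the nonempty connected
sets with at most $D$ vertices as $E_1,E_2,\dots$, so that each occurs
infinitely often. Put $Z_0=X$. At step $j$, we {\em accept} $E_j$ if
$$
E_j\subset Z_{j-1}\quad\text{and}\quad
|\partial_{Z_{j-1}}E_j|\leq\epsilon|E_j|.
$$
In that case we put $\partial_j=\partial_{Z_{j-1}}E_j$ and
$Z_j=Z_{j-1}\setminus(E_j\cup\partial_j)$. Otherwise we put
$\partial_j=\emptyset$ and $Z_j=Z_{j-1}$. Let $Z=\bigcap_jZ_j$ and
$S_1=Z\cup\bigcup_j\partial_j$. The accepted sets are disjoint and
pairwise nonadjacent, so they are the components of $X\setminus S_1$.

If $\Omega\subset\bigcup_j\partial_j$ is finite, then $N_D(\Omega)$
contains every $E_j$ for which $\partial_j$ meets $\Omega$. Hence
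$|N_D(\Omega)|\geq|\Omega|/\epsilon$, and $\bigcup_j\partial_j$ is
$2q_1$-thin.

Every nonempty connected $E\subset Z$ with $|E|\leq D$ satisfies
$|\partial_ZE|>\epsilon|E|$. Indeed, $\partial_{Z_j}E=\partial_ZE$ for
large $j$, and so $E$ would otherwise have been accepted. Now let
$\Omega\subset Z$ be finite, and take $\Omega_0$ as in
Proposition~\ref{prop_A}. Each component $E$ of
$\Omega\setminus\Omega_0$ has
$\partial_ZE\subset\Omega_0\cup\partial_Z\Omega$, and a vertex belongs to
at most $\Delta$ of these boundaries. Summing over the components gives
$$
\epsilon(1-\eta)|\Omega|\leq\Delta\big(\eta|\Omega|+|\partial_Z\Omega|\big).
$$
So $|\partial_Z\Omega|\geq\epsilon|\Omega|/(2\Delta)$. Iterating this
inside $Z$ shows that $Z$ is $2q_1$-thin. Thus $S_1$ is $q_1$-thin.
\end{proof}

The two theorems can now be deduced.

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
As explained above, we take $n=1$ and replace $B$ by the right ideal
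$J$.

\smallskip
\noindent(1)$\Rightarrow$(2). Let $(A,J)$ be $d$-reachable.
Lemma~\ref{lemma_copies} and Proposition~\ref{prop_integrators} give a
$d$-reachable system $(A',J')$ on a set $U$, and a net $W=W_d$ disjoint
from $U$. It suffices to prove that $(A',J')\oplus W$ is assignable. By
Lemma~\ref{lemma_open} we may pass to an equivalent system and assume
that $A'\in\calF$. Let $r\geq1$ bound the range of $A'$. Choose $\rho_0$
with $N_{\rho_0}(W)=X$, and put $q=d\beta(\rho_0)$.

Apply Lemma~\ref{lemma_cut} with $2q$ and $r$, and put $L_0=S_0\cap U$.
Then $U\setminus L_0$ is a disjoint union of nonempty {\em blocks} of
uniformly bounded diameter, and $A'$ has no nonzero entries between
different blocks. Let $D\geq1$ bound the number of vertices in a block.

Next we partition $X$ into {\em cells} of uniformly bounded diameter,
each with at least $2qD$ vertices. To do so, take a maximal set of
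centres at mutual distances greater than $4qD$, and attach each vertex
to a nearest centre. Each cell contains a ball of radius $2qD$, and so
it is large enough. Assign each block to one cell that it meets. The
number of blocks assigned to a cell is bounded, say by $h\geq1$. Order
the blocks of each cell by nonincreasing size. For $1\leq i\leq h$, let
$L_i$ be the union of the $i$th blocks of all cells.

Condition (1) of Proposition~\ref{prop_cascade} holds by construction.
Condition (2) holds because each block of $L_{i+1}$ can be injected into
the preceding block of its cell.

To check (3), note that a finite $\Omega\subset L_1$ meets the first
blocks of at least $|\Omega|/D$ cells, and that a neighbourhood of
$\Omega$ of fixed radius contains all these cells. So $L_1$ is
$2q$-thin, and $S=L_0\cup L_1$ is $q$-thin. Hence there is a $\rho$ such
that for all finite $\Omega\subset S$,
$$
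|N_{\rho+\rho_0}(\Omega)\cap W|\geq
\frac{|N_\rho(\Omega)|}{\beta(\rho_0)}\geq d|\Omega|.
$$
We now use Hall's theorem \cite{Hal}: a family of finite sets has
distinct representatives if, for every $l$, any $l$ members of the family
together contain at least $l$ points. It gives an injection
$S\times\{1,\dots,d\}\to W$ which sends each $(x,j)$ to a point within
$\rho+\rho_0$ of $x$. This proves (3). By
Proposition~\ref{prop_cascade}, $(A',J')\oplus W$ is assignable.

\smallskip
\noindent(2)$\Rightarrow$(3). Take $\Lambda=-(\omega+2)I$. Then
$A+BF+(\omega+2)I$ is nilpotent, and so
$\|e^{t(A+BF)}\|\leq Ce^{-(\omega+1)t}$ for some $C$. Choose $F'$ over
$\calF$ with $\|B(F'-F)\|\leq1/C$. Gronwall's inequality gives
$\|e^{t(A+BF')}\|\leq Ce^{-\omega t}$.

\smallskip
\noindent(3)$\Rightarrow$(1). Let $\mathcal I$ be the closure of the
right ideal $\sum_{i\geq0}A^iJ$. Left multiplication by $A$ and by $A+BF$
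induce the same operator $\overline A$ on the Banach space
$R/\mathcal I$. If this space is nonzero, then
$\|e^{t\overline A}\|\geq e^{-t\|A\|}$ for $t\geq0$. This contradicts (3)
with $\omega>\|A\|$. So $\sum_iA^iJ$ is dense. It then contains an
invertible element, and hence it contains $I$.

\smallskip
Finally, $\Lambda=0$ gives a nilpotent closed loop. Suppose that
$\mK=\mC$, and let $\Sigma\subset\mC$ be nonempty and compact. Take
$\Lambda$ with scalar entries $\lambda_x$ that form a dense subset of
$\Sigma$, and let $M$ be the corresponding block triangular closed loop.
If $\lambda\notin\Sigma$, then the diagonal blocks of $M-\lambda I$ are
invertible, and so is $M-\lambda I$. Conversely, suppose that
$M-\lambda I$ is invertible. Then its first diagonal block is left
invertible. By (D1), the numbers $|\lambda_x-\lambda|$ in this block are
bounded away from zero. So this block is invertible, and hence so is the
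complementary corner of $M-\lambda I$. By induction on the number of
blocks, $\inf_x|\lambda_x-\lambda|>0$, that is, $\lambda\notin\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{copies_theorem}]
Put $k(d)=dK(K+d)$. Let $X$ be a path with $k\geq k(d)$ vertices, and let
$R$ be the algebra of $k\times k$ matrices over $\calA^{n\times n}$. The
$k$ copies of $(A,B)$ form a $d$-reachable system on $X$. We can choose
each $b_i$ to be diagonal with equal diagonal entries, and then all
elements of $\calS$ have this form.

Select $dK$ disjoint groups of $K+d$ vertices. Let $Y$ contain one vertex
$y$ of each group, and let $v_1(y),\dots,v_{K+d}(y)$ enumerate that
group. The left-hand side of \eqref{eq_copies} is then zero. The matrices
$H$, $T$ and $G$ in the proof of Proposition~\ref{prop_integrators} are
block diagonal with respect to the partition of $X$ into the groups and
the remaining single vertices. So $A'$ is block diagonal, with blocks of
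sizes $K$ and $1$, and $|W_d|=dK$. Let $L_1,L_2,\dots$ be these blocks in
order of nonincreasing size, and let $L_0=\emptyset$.
Propositions~\ref{prop_cascade} and \ref{prop_integrators} show that the
system is assignable. Take
$\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_k)$.
\end{proof}

\section{Application to spatially invariant systems}\label{Applications}

Let $w\geq1$ be a submultiplicative weight on $\mZ^\nu$. Let
$\ell^1_w(\mZ^\nu;\calA)$ be the convolution algebra of all
$f:\mZ^\nu\to\calA$ with $\sum_tw(t)\|f(t)\|<\infty$. It consists of the
translation invariant elements of the decay algebra $R$ with the norm
\eqref{eq_wiener}. We call a matrix, a set or a map {\em periodic} if it
is invariant under the action of $L\mZ^\nu$ for some $L\geq1$.

For $\calA=\mC$, this convolution algebra is a weighted Wiener algebra.
The applications in \cite{CurSas,Sas} use the
Gelfand--Raikov--Shilov condition on $w$ to make it symmetric. We do not
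need that condition.

\begin{corollary}
\label{cor_periodic}
Let $(A,B)$ be reachable over $\ell^1_w(\mZ^\nu;\calA)$. Then $(A,B)$ is
pole assignable over $R$, and $F$ and $T$ can be chosen periodic whenever
$\Lambda$ is periodic.

In particular, let $\mK=\calA=\mC$, and suppose that the Gelfand
transform $(\widehat A(\varphi),\widehat B(\varphi))$ is controllable at
every point $\varphi$ of the maximal ideal space of
$\ell^1_w(\mZ^\nu;\mC)$. Then every nonempty finite subset of $\mC$ is
the spectrum of $A+BF$ for some periodic $F\in R^{m\times n}$.
\end{corollary}

\begin{proof}
The periodic elements of $R$ form a subalgebra. If $V$ is periodic, then
the inverse in $R_V$ of a periodic element is periodic. Truncation
approximates periodic elements of $R$ by periodic elements of $\calF$. So
the proof of (1)$\Rightarrow$(2) can be carried out in this subalgebra,
provided that all sets and translations are chosen periodic.

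In Lemma~\ref{lemma_copies}, the elements of $\calS$ and their
truncations are invariant, so there is only one colour. We take
$v_s(y)=y+(sr_1,0,\dots,0)$, and $Y=r_2\mZ^\nu$ with $r_2$ large.

In the proof of the theorem, let $L$ be a multiple of all periods used
so far. Let $S_0$ consist of the points that have a coordinate within $r$
of $L\mZ$. Its density is at most $\nu(2r+1)/L$, and the blocks lie in
cubes of side $L$. As cells we take the translates of $[0,L')^\nu$ by
$L'\mZ^\nu$, where $L'$ is a multiple of $L$, and we make the same
choices in every cell. Then $L_1$ has density at most $(L/L')^\nu$. If $L$
and $L'/L$ are large, then each cell contains at least $d$ times as many
points of $W$ as of $L_0\cup L_1$. So the translations in
Proposition~\ref{prop_cascade} can be chosen periodic.

For the last assertion, the $n\times n$ minors of
$[\,B\;\;AB\;\cdots\;A^{n-1}B\,]$ lie in no common maximal ideal. Hence
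they generate the unit ideal, and this matrix has a right inverse. Now
take a periodic $\Lambda$ whose scalar entries run through the given set.
\end{proof}

Suppose that $w$ is the product of a weight in the first variable and a
weight in the others. Then we may apply the corollary on $\mZ$, with the
convolution algebra in the other variables as the coefficient algebra.
So invariance has to be given up in one direction only.

For the optimal control problems of \cite{BamPagDah}, nothing is lost by
using spatially invariant controllers. The next example shows that pole
assignment behaves differently. It is a complex version of the M\"obius
band obstruction in \cite{BSSV}; see also \cite{Tan}.

\begin{example}
\label{example}
Let $\nu=6$, $w=1$ and $\mK=\calA=\mC$. For $\theta\in\mT^6$, put
$c_j=\cos\theta_j$ and
$$
N=\begin{bmatrix}c_1+ic_2&c_3+ic_4\\c_5+ic_6&-c_1-ic_2\end{bmatrix},
\qquad \psi=|\det N|^2+\big(\operatorname{tr}(N^*N)-1\big)^2.
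$$
Let $A$ and $B$ have the symbols $\widehat A=N$ and
$\widehat B=[\,N^*\;\;\psi I_2\,]$. Where $\psi\neq0$, the matrix
$\widehat B$ is surjective. Where $\psi=0$, the matrix $N$ is nonzero and
nilpotent, so that $\operatorname{ran}N^*=(\ker N)^\perp$ and
$N(\operatorname{ran}N^*)=\ker N$. Thus the pair is controllable at every
$\theta$. By Corollary~\ref{cor_periodic}, some periodic gain produces
the spectrum $\{0,1\}$.

Suppose that an invariant gain with a continuous symbol does the same.
By connectedness, the closed loop symbol has the simple eigenvalues $0$
and $1$ at every $\theta$. On the contractible set $[0,\pi]^6$ it then
has a continuous nonzero left eigenvector $\xi$, which we regard as a
function of $N$. Controllability gives $\xi\widehat B\neq0$. For a unit
vector $v=(v_1,v_2)^\top\in\mC^2$, put
$$
N(v)=v\,[\,-v_2\;\;v_1\,],\qquad
v^\perp=(-\overline{v_2},\overline{v_1})^\top.
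$$
The matrix $N(v)=N(-v)$ is a value of $N$ on $[0,\pi]^6$. At this point
$\psi=0$ and $\operatorname{ran}\widehat B=\mC v^\perp$. So
$v\mapsto\xi(N(v))v^\perp$ is a continuous odd map from the $3$-sphere to
$\mC\setminus\{0\}$. This contradicts the Borsuk--Ulam theorem. The
example also shows that a single copy does not suffice in
Theorem~\ref{copies_theorem}.
\end{example}

We close with networks that need not be invariant. For data of finite
range, the hypothesis of Theorem~\ref{main_theorem} can be checked on
$\ell^2$. The result is a localized form of Eckstein's theorem
\cite{Eck}.

\begin{corollary}
Let $X$ be as in Theorem~\ref{main_theorem}. Let $A$ and $B$ be matrices
of finite range on $X$, with bounded entries in $\mC^{n\times n}$ and
$\mC^{n\times m}$, respectively. Suppose that for some $d$ the operator
$\mathcal C=[\,B\;\;AB\;\cdots\;A^{d-1}B\,]$ maps $\ell^2(X;\mC^{dm})$
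onto $\ell^2(X;\mC^n)$. Then there is an $\alpha>0$ such that for every
nonempty compact $\Sigma\subset\mC$ there are a bounded operator $F$ and
a constant $C$ with
$$
\|F(x,y)\|\leq Ce^{-\alpha\dist(x,y)}\qquad(x,y\in X),
$$
for which $A+BF$ has the spectrum $\Sigma$ on $\ell^2(X;\mC^n)$.
\end{corollary}

\begin{proof}
For a matrix $a$ of finite range with bounded entries, put
$$
\|a\|_\alpha=\sup_f\|e^{\alpha f}ae^{-\alpha f}\|_{\ell^2\to\ell^2},
$$
where $f$ runs over the bounded real $1$-Lipschitz functions on $X$.
This norm satisfies (D1) and (D2), and $\calF$ is dense among these
matrices. So the completion $R$ is a decay algebra. Its elements act
boundedly on $\ell^2$, and they satisfy
$\|a(x,y)\|\leq e^{-\alpha\dist(x,y)}\|a\|_\alpha$.

The Gramian $\mathcal G=\mathcal C\mathcal C^*$ is positive and
invertible on $\ell^2$. So $a=I-\mathcal G/\|\mathcal G\|$ has operator
norm less than $1$. Since $a$ has finite range, $\|a\|_\alpha$ tends to
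this operator norm as $\alpha\to0$. Fix $\alpha>0$ with
$\|a\|_\alpha<1$. Then $\mathcal G$ is invertible over $R$, and
$\mathcal C^*\mathcal G^{-1}$ is a right inverse of $\mathcal C$ over
$R$. Now apply Theorem~\ref{main_theorem}. The computation of the
spectrum at the end of its proof is equally valid on $\ell^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BamPagDah}
B. Bamieh, F. Paganini and M.A. Dahleh.
Distributed control of spatially invariant systems.
{\em IEEE Trans. Automatic Control}, 47:1091-1107, 2002.

\bibitem{BNSWW}
J. Brodzki, G.A. Niblo, J. \v{S}pakula, R. Willett and N. Wright.
Uniform local amenability.
{\em Journal of Noncommutative Geometry}, 7:583-603, 2013.

\bibitem{BSSV}
R. Bumby, E.D. Sontag, H.J. Sussmann and W. Vasconcelos.
Remarks on the pole-shifting problem over rings.
{\em Journal of Pure and Applied Algebra}, 20:113-127, 1981.

\bibitem{Bun}
J.W. Bunce.
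Stabilizability of linear systems defined over $C^*$-algebras.
{\em Mathematical Systems Theory}, 18:237-250, 1985.

\bibitem{Byr}
C.I. Byrnes.
Realization theory and quadratic optimal controllers for systems defined
over Banach and Fr\'echet algebras.
In {\em Proceedings of the 19th IEEE Conference on Decision and
Control}, 247-251, 1980.

\bibitem{Cur}
R.F. Curtain.
Riccati equations on noncommutative Banach algebras.
{\em SIAM Journal on Control and Optimization}, 49:2542-2557, 2011.

\bibitem{CurSas}
R.F. Curtain and A.J. Sasane.
On Riccati equations in Banach algebras.
{\em SIAM Journal on Control and Optimization}, 49:464-475, 2011.

\bibitem{Eck}
G. Eckstein.
Exact controllability and spectrum assignment.
In {\em Topics in Modern Operator Theory}, 81-94, Birkh\"auser, Basel,
1981.

\bibitem{Eis}
R. Eising.
Pole assignment for systems over rings.
{\em Systems and Control Letters}, 2:225-229, 1982.

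\bibitem{Ele}
G. Elek.
Uniform local amenability implies Property A.
{\em Proceedings of the American Mathematical Society}, 149:2573-2577,
2021. arXiv:1912.00806.

\bibitem{EmrKha}
E. Emre and P.P. Khargonekar.
Regulation of split linear systems over rings: coefficient-assignment
and observers.
{\em IEEE Trans. Automatic Control}, 27:104-113, 1982.

\bibitem{GreKam}
W.L. Green and E.W. Kamen.
Stabilizability of linear systems over a commutative normed algebra with
applications to spatially-distributed and parameter-dependent systems.
{\em SIAM Journal on Control and Optimization}, 23:1-18, 1985.

\bibitem{GurRodSpi}
L. Gurvits, L. Rodman and I. Spitkovsky.
Spectral assignment for Hilbert space operators.
{\em Houston Journal of Mathematics}, 17:501-523, 1991.

\bibitem{Hal}
M. Hall, Jr.
Distinct representatives of subsets.
{\em Bulletin of the American Mathematical Society}, 54:922-926, 1948.

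\bibitem{HauSon}
M.L.J. Hautus and E.D. Sontag.
New results on pole-shifting for parametrized families of systems.
{\em Journal of Pure and Applied Algebra}, 40:229-244, 1986.

\bibitem{Mor}
A.S. Morse.
Ring models for delay-differential systems.
{\em Automatica}, 12:529-531, 1976.

\bibitem{MotSun}
N. Motee and Q. Sun.
Sparsity and spatial localization measures for spatially distributed
systems.
{\em SIAM Journal on Control and Optimization}, 55:200-235, 2017.

\bibitem{Sas}
A.J. Sasane.
Solvability of the $H^\infty$ algebraic Riccati equation in Banach
algebras. arXiv:1107.5187, 2011.

\bibitem{SchWir}
M. Sch\"onlein and F. Wirth.
Ensemble feedback methods for families of linear systems.
arXiv:2606.22192, 2026.

\bibitem{Tan}
A. Tannenbaum.
On pole assignability over polynomial rings.
{\em Systems and Control Letters}, 2:13-16, 1982.

\bibitem{WanMatDoy}
Y.-S. Wang, N. Matni and J.C. Doyle.
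Localized LQR optimal control. arXiv:1409.6404, 2014.

\bibitem{Won}
W.M. Wonham.
On pole assignment in multi-input controllable linear systems.
{\em IEEE Trans. Automatic Control}, 12:660-665, 1967.

\end{thebibliography}
\end{document}
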